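# Instance Optimal Adaptive Finite Element Methods for Elliptic Optimal Control with Pointwise Gradient State-Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Distributed control of the Poisson equation subject to a pointwise bound on the gradient of the state is considered on polygons and polyhedra, re-entrant corners and cracks included. The bound is continuous and piecewise $H^2$, and the source is piecewise $H^1$. The problem is discretized by Morley elements with a Moreau–Yosida penalty $\gamma h^{-2}$, where $\gamma$ lies below a threshold determined by the element shapes. The adaptive loop with maximum marking is shown to be instance optimal: up to constants, no bisection mesh of comparable size gives this discretization a smaller total error. The proof rests on weak duality and needs no Slater point, no multiplier for the continuous problem and no condition on the active set. In two dimensions, for a constant positive bound and a source in $H^1_0$, control and state converge with order $N^{-1/2}$ in the number $N$ of elements on every polygon. For a nonzero state, this order is sharp in the piecewise $H^2$-norm.

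*Mathematics subject classification:* 65N30, 65N50, 49M25, 49N15, 90C46.

*Key words:* Adaptive finite element method, Instance optimality, Pointwise gradient constraints, State constraints, Weak duality.

## 1. Introduction

We consider the optimal control problem

$$
\left\{\begin{array}{ll}
\text{minimize} & J(y,u):=\frac12\|y-y_d\|^2+\frac\alpha2\|u\|^2\quad\text{over }(y,u)\in H_0^1(\Omega)\times L^2(\Omega)\\
\text{subject to} & -\Delta y=u+f\ \text{ in }\Omega,\\
& |\nabla y|\le\psi\ \text{ a.e. in }\Omega,
\end{array}\right.\tag{P}
$$

under the following standing assumptions.

- The connected open set $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is obtained from a bounded Lipschitz polytope with conforming triangulation $\mathcal T_0$ by removing a possibly empty set of closed faces of $\mathcal T_0$, the cracks. We put $\Gamma:=\partial\Omega$.
- The data satisfy $\alpha>0$, $y_d\in L^2(\Omega)$ and $0\le\psi\in C(\bar\Omega)$, with $f|_T\in H^1(T)$ and $\psi|_T\in H^2(T)$ for all $T\in\mathcal T_0$.

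Gradient bounds serve to limit stresses, which concentrate at corners and crack tips. On such domains the classical theory [6] does not apply, since it obtains a Slater point from the $C^1$-regularity of all states. Hintermüller, Hinze and Hoppe [14] therefore proposed to base adaptive refinement on weak duality. They derived residual estimators for linear elements and tested them with bulk and maximum marking. Their error bound contains a pairing of the error with the unknown multiplier. It leaves open whether an adaptive loop for (P) converges, and whether its meshes are economical.

Other work on gradient constraints is mostly of a priori type. On smooth domains and with additional control bounds, [7] obtains the order $h^{1/2}|\log h|^{1/2}$, which is about $N^{-1/4}$ in the plane. See also [18], the analysis of non-smooth polygons in [23, 24], and the fourth order formulations in [3, 19]. Optimal adaptive rates have been proved for control constraints [11] and for affine obstacles [4]. Instance optimality without coarsening was established for the planar Poisson and Stokes problems with a modified maximum strategy [8, 16]. Rate optimality of the plain maximum strategy for the Poisson problem was shown recently in [17]. We know of no published convergence rate for an adaptive method for (P).

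In the present paper we prove three results for a penalized Morley discretization with penalty factor $\gamma\le\gamma_0$, see (3.4).

1. For $n=2,3$ and every marking parameter, the adaptive method is instance optimal for a total error that dominates the squared errors in control and state (Theorems 4.1 and 4.2). The constants do not depend on $f$, $y_d$ or $\psi$.
2. For $n=2$ and $\psi>0$ on $\bar\Omega$, the error is bounded by the best piecewise constant approximation of $D^2y$ on bisection meshes of comparable size $N$, plus $O(N^{-1/2})$ (Theorem 5.1).
3. For $n=2$, constant $\psi>0$ and $f\in H^1_0(\Omega)$, the order is $N^{-1/2}$, whatever the corners, cracks and active set (Theorem 5.2).

The main difficulty is that the feasible set is not stable under multiplication by cut-off functions. A violation of the constraint cannot be repaired in the usual local way, and the usual discrete reliability estimate is not available. Instead, we insert the discrete multiplier of the *competing* mesh into the dual problem. This requires a pointwise bound for the violation, which we extract from the discrete optimality system.

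Several tools are borrowed. Moreau–Yosida penalties and their coupling to the mesh size come from [13, 15]. Monotone nonconforming energies are used in [16], conforming companions in [5, 10], and mesh-dependent lower order terms that yield lower bounds in [5]. Our counting argument was suggested by the analysis of greedy algorithms in [25].

We do not treat the linear elements of [14], more general operators, or the unbounded $\psi$ of the experiments in [14]. Discrete problems are solved exactly, and optimality refers to the number of elements.

Section 2 contains the reduced problem and its duality gap, and Section 3 their discrete counterparts. Instance optimality is proved in Section 4. Section 5 is devoted to rates in the plane.

**Notation.** By $\|\cdot\|_D$ we denote the $L^2(D)$-norm. For $D=\Omega$ we drop the index and write $(\cdot,\cdot)$ for the inner product. Derivatives of piecewise smooth functions are taken piecewise. Constants hidden in $\lesssim$ and $\simeq$ depend only on $\Omega$, $\mathcal T_0$, $\alpha$, $\gamma$ and the marking parameter $\vartheta$.

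## 2. Reduced Problem and Weak Duality

Let $W:=H^2(\Omega)\cap H^1_0(\Omega)$, with the norm given by $\|v\|_W^2:=\|D^2v\|^2+\alpha^{-1}\|v\|^2$. We set

$$d(\mathbf q):=(|\mathbf q|-\psi)_+,\qquad K:=\{v\in W:\ d(\nabla v)=0\}.$$

The function $d$ is convex and 1-Lipschitz in $\mathbf q$. The first lemma says that a bounded gradient excludes corner singularities; compare [12, 23].

**Lemma 2.1.** *If $v\in H^1_0(\Omega)$, $\Delta v\in L^2(\Omega)$ and $|\nabla v|\in L^\infty(\Omega)$, then $v\in W$ and $\|D^2v\|=\|\Delta v\|$.*

*Proof.* Let $\Sigma$ be the union of the $(n-2)$-dimensional subsimplices of $\mathcal T_0$ in $\Gamma$. By odd reflection, $v$ is $H^2$ away from $\Sigma$. As $\Sigma$ has zero capacity, there are smooth $\zeta_k$ that vanish near $\Sigma$, with $0\le\zeta_k\le1$, $\zeta_k\to1$ a.e. and $\|\nabla\zeta_k\|\to0$.

For smooth $v$ we have $|D^2v|^2-(\Delta v)^2=\operatorname{div}(D^2v\nabla v-\Delta v\nabla v)$, and this field is tangential on any hyperplane where $v=0$. Mollifying the local odd extensions, we obtain

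$$\big|\,\|\zeta_kD^2v\|^2-\|\zeta_k\Delta v\|^2\big|\le C\|\nabla v\|_{L^\infty}\|\nabla\zeta_k\|\,\|\zeta_kD^2v\|.$$

Hence $\|\zeta_kD^2v\|$ is bounded, and $k\to\infty$ gives the claim. □

Thus the feasible states form the set $K$. On $K$ we have $J(v,-\Delta v-f)=\alpha\mathcal E(v)+\frac\alpha2\|f\|^2$, where

$$\mathcal E(v):=\tfrac12\|D^2v\|^2+(f,\Delta v)+\tfrac1{2\alpha}\|v-y_d\|^2 .$$

The optimal state $y$ is the unique minimizer of $\mathcal E$ over $K$, and $u=-\Delta y-f$. We write $E:=\mathcal E(y)$.

For $0\le\lambda\in L^2(\Omega)$ we define the duality gap

$$g(\lambda):=E-\inf_{v\in W}\big\{\mathcal E(v)+(\lambda,d(\nabla v))\big\}\ \ge0.\tag{2.1}$$

Since $\lambda\,d(\mathbf q)=\max_{|\boldsymbol\mu|\le\lambda}(\boldsymbol\mu\cdot\mathbf q-\psi|\boldsymbol\mu|)$, the function $\lambda$ plays the role of the modulus of the dual variable in [14]. We never assume that $g$ has a zero.

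## 3. Discrete Problem and Duality

### 3.1. Meshes and interpolation

Let $\mathcal T_0$ be labelled according to the matching condition of [20]. Let $\mathbb T$ be the set of its conforming refinements by newest vertex bisection, conformity being kept across cracks. We put $h_T:=|T|^{1/n}$ and denote the mesh size function by $h$. The set of all simplices that were bisected in producing $\mathcal T$ is $\mathcal N(\mathcal T)$, and

$$N(\mathcal T):=\#\mathcal N(\mathcal T)=\#\mathcal T-\#\mathcal T_0.$$

We use two facts from [1, 20].

- **(B1)** All descendants of $\mathcal T_0$ belong to finitely many similarity classes.
- **(B2)** If each $\mathcal T_{k+1}$ is the coarsest conforming refinement of $\mathcal T_k$ in which the simplices of $\mathcal M_k\subset\mathcal T_k$ are bisected, then $N(\mathcal T_\ell)\lesssim\sum_{k<\ell}\#\mathcal M_k$.

Inspection of the bisection rule shows that after $b:=2n-2$ rounds of bisection of $T$, no descendant contains a whole edge of $T$.

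A face of a crack counts as a boundary face for each of its two neighbours separately. On interior faces $[\cdot]$ denotes the jump. On boundary faces it denotes the trace, except that $[\nabla v]$ stands for the tangential gradient. The $(n-2)$-dimensional subsimplices are called ridges.

The degrees of freedom of the Morley element [21] are the means over ridges and the means of the normal derivative over faces. They determine a quadratic polynomial uniquely. The space $V_{\mathcal T}$ consists of the piecewise quadratics whose degrees of freedom are single-valued on ridges and interior faces, and vanish on ridges in $\Gamma$. The divergence theorem on a face $F$ gives

$$\int_F[\nabla v]=0\qquad\text{for } v\in V_{\mathcal T}.\tag{3.1}$$

Let $\mathcal T_*$ refine $\mathcal T$. The degrees of freedom of $\mathcal T$ are well defined for $v\in W\cup V_{\mathcal T_*}$ and yield an interpolant $Iv\in V_{\mathcal T}$. It has the same face means of the gradient as $v$. Consequently

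$$D^2Iv=\Pi D^2v,\tag{3.2}$$

where $\Pi=\Pi_{\mathcal T}$ is the $L^2$-projection onto piecewise constants. The same holds for the local interpolant $I_Sv$ on any ancestor $S$ of a simplex of $\mathcal T_*$.

**Lemma 3.1.** *There is a constant $C_I$, depending only on the shapes in $\mathcal T_0$, such that $w:=v-Iv$ satisfies*

$$h_T^{-4}\|w\|_T^2+h_T^{-2}\|\nabla w\|_T^2+h_T^{-1}\|\nabla w\|_{\partial T}^2\le C_I\|D^2w\|_T^2\qquad\text{for all }T\in\mathcal T,\ v\in W\cup V_{\mathcal T_*}.$$

*Proof.* For $v\in W$ this is the Bramble–Hilbert lemma. For $v\in V_{\mathcal T_*}$, bisect $T$ in $k$ rounds, stopping at simplices of $\mathcal T_*$. Let $v_k$ be the piecewise interpolant on the resulting partition. Then $w=\sum_k\phi_k$ on $T$, with $\phi_k:=v_{k+1}-v_k$.

Let $S$ be bisected in round $k+1$. The degrees of freedom of $\phi_k$ match between the two children, and $I_S\phi_k=0$. If $D^2\phi_k=0$ on $S$, then $\phi_k$ is affine on $S$ and hence zero. By (B1) and scaling, the asserted inequality therefore holds for $\phi_k$ on $S$. Now $h_S=2^{-k/n}h_T$, and $\|D^2\phi_k\|_T\le\|D^2w\|_T$ by (3.2). Summing a geometric series completes the proof. □

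The data oscillation is $\operatorname{osc}^2(\mathcal T):=\sum_{T\in\mathcal T}\operatorname{osc}_T^2$, where

$$\operatorname{osc}_T^2:=h_T^2\big(\|\nabla f\|_T^2+\|D^2\psi\|_T^2\big)+h_T\big(\|[f]\|_{\partial T}^2+\|[\partial_\nu\psi]\|_{\partial T}^2\big).$$

The jumps live on the faces of $\mathcal T_0$. A bisection therefore reduces $\operatorname{osc}_T^2$ at least by the factor $2^{-1/n}<4/5$. Let $C_P$ be a constant with

$$\|f-\Pi f\|_T^2\le C_Ph_T^2\|\nabla f\|_T^2\qquad\text{for all }T.\tag{3.3}$$

### 3.2. The discrete problem

Throughout we fix

$$0<\gamma\le\gamma_0:=\frac1{24C_I},\qquad\beta:=5+10nC_P.\tag{3.4}$$

With $\rho:=(\alpha+h^4/\gamma)^{-1}$, the discrete problem reads

$$\text{minimize}\quad Q_{\mathcal T}(v)+P_{\mathcal T}(v)\quad\text{over }v\in V_{\mathcal T},\tag{$P_h$}$$

where

$$Q_{\mathcal T}(v):=\tfrac12\|D^2v\|^2+(f,\Delta v)+\tfrac12\|\rho^{1/2}(v-y_d)\|^2,\qquad P_{\mathcal T}(v):=\tfrac\gamma2\|h^{-1}d(\nabla v)\|^2.$$

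It has a unique solution $y_h$, with optimal value $E_{\mathcal T}$. The discrete control and multipliers are

$$u_h:=-\Delta y_h-f,\qquad\lambda_h:=\gamma h^{-2}d(\nabla y_h),\qquad\boldsymbol\mu_h:=\lambda_h\nabla y_h/|\nabla y_h|,$$

with $\boldsymbol\mu_h:=0$ where $\lambda_h=0$. For all $v\in V_{\mathcal T}$ we have

$$(D^2y_h,D^2v)+(f,\Delta v)+(\rho(y_h-y_d),v)+(\boldsymbol\mu_h,\nabla v)=0.\tag{3.5}$$

Convexity of $d$ gives $\boldsymbol\mu_h\cdot\nabla(v-y_h)\le\lambda_h(d(\nabla v)-d(\nabla y_h))$. Hence

$$Q_{\mathcal T}(v)-Q_{\mathcal T}(y_h)+\big(\lambda_h,d(\nabla v)-d(\nabla y_h)\big)\ge\tfrac12\|D^2(v-y_h)\|^2+\tfrac12\|\rho^{1/2}(v-y_h)\|^2.\tag{3.6}$$

Expanding the square in $P_{\mathcal T}$, we infer

$$Q_{\mathcal T}(v)+P_{\mathcal T}(v)-E_{\mathcal T}\gtrsim\|v-y_h\|_W^2+\|h^{-1}(d(\nabla v)-d(\nabla y_h))\|^2.\tag{3.7}$$

The **total error** is defined as

$$\delta(\mathcal T):=E-E_{\mathcal T}+\beta\operatorname{osc}^2(\mathcal T).$$

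We next compare $\mathcal T$ with a refinement $\mathcal T_*$. Quantities on $\mathcal T_*$ carry an asterisk, and $\mathcal R:=\mathcal T\setminus\mathcal T_*$. The continuous problem is included by the convention $h_*=0$, $Q_*=\mathcal E$, $P_*=0$, $\operatorname{osc}_*=0$ and $\mathcal R=\mathcal T$.

**Lemma 3.2.** *Let $v\in V_{\mathcal T_*}$, or $v\in W$ in the continuous case, and let $w:=v-Iv$. Then, for some $c\gtrsim1$,*

$$
\begin{aligned}
&Q_*(v)-Q_{\mathcal T}(Iv)+\beta(\operatorname{osc}^2-\operatorname{osc}_*^2)\\
&\qquad\ge\tfrac38\|D^2w\|^2-3\gamma\|h^{-2}w\|^2+\sum_{T\in\mathcal R}\big(c\,h_T^4\|Iv-y_d\|_T^2+\operatorname{osc}_T^2\big).
\end{aligned}\tag{3.8}
$$

*If $v\in V_{\mathcal T_*}$, or $v\in K$ in the continuous case, then also*

$$P_*(v)-P_{\mathcal T}(Iv)\ge\frac\gamma{12}\sum_{T\in\mathcal R}h_T^{-2}\|d(\nabla Iv)\|_T^2-3\gamma\|h^{-1}\nabla w\|^2.\tag{3.9}$$

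*Proof.* Outside $\mathcal R$ we have $w=0$ and $h_*=h$. By (3.2) and (3.3),

$$\|D^2v\|^2=\|D^2Iv\|^2+\|D^2w\|^2,$$

$$(f,\Delta w)=(f-\Pi f,\Delta w)\ge-\tfrac18\|D^2w\|^2-2nC_P\sum_{T\in\mathcal R}\operatorname{osc}_T^2.$$

Moreover, $\beta(\operatorname{osc}^2-\operatorname{osc}_*^2)\ge(1+2nC_P)\sum_{T\in\mathcal R}\operatorname{osc}_T^2$.

For $A\ge0$, $s>0$ and $0<B\le A+\frac23s$, the Cauchy–Schwarz inequality gives

$$\frac{p^2}{B}\ge\frac{q^2}{A+\frac56s}-\frac{6(p-q)^2}{s}\ge\frac{q^2}{A+s}+\frac{s\,q^2}{6(A+s)^2}-\frac{6(p-q)^2}{s}.$$

The right-hand side is nonpositive if $A=p=0$, which covers the continuous case of (3.9). On $\mathcal R$ we have $h_*^2\le2^{-2/n}h^2\le\frac23h^2$. The choice

$$A=\alpha,\quad s=h^4/\gamma,\quad B=1/\rho_*,\quad p=v-y_d,\quad q=Iv-y_d$$

completes the proof of (3.8). The choice $A=0$, $s=h^2/\gamma$, $B=h_*^2/\gamma$, $p=d(\nabla v)$, $q=d(\nabla Iv)$ yields (3.9). □

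By (3.4) and Lemma 3.1,

$$3\gamma\big(\|h^{-2}w\|^2+\|h^{-1}\nabla w\|^2\big)\le\tfrac18\|D^2w\|^2.\tag{3.10}$$

The next lemma shows that $\lambda_h$ is a good trial function for the continuous dual problem.

**Lemma 3.3.** *We have*

$$g(\lambda_h)\le\delta(\mathcal T),\qquad\int_\Omega\psi\lambda_h\le\Lambda:=\frac n4\|f\|^2+\frac1{4\alpha}\|y_d\|^2.$$

*Proof.* Let $v\in W$ and $w=v-Iv$. Since $\frac1{2\gamma}\|h\lambda_h\|^2=P_{\mathcal T}(y_h)$, Young's inequality gives

$$(\lambda_h,d(\nabla v))\ge(\lambda_h,d(\nabla Iv))-P_{\mathcal T}(y_h)-\tfrac\gamma2\|h^{-1}\nabla w\|^2.$$

We add (3.8) and use (3.10), (3.6) and $(\lambda_h,d(\nabla y_h))=2P_{\mathcal T}(y_h)$. This yields

$$\mathcal E(v)+(\lambda_h,d(\nabla v))\ge E_{\mathcal T}-\beta\operatorname{osc}^2(\mathcal T)=E-\delta(\mathcal T),$$

which is the first claim. The second follows from (3.5) with $v=y_h$, Young's inequality, and $\boldsymbol\mu_h\cdot\nabla y_h\ge\psi\lambda_h$. □

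In particular $\delta(\mathcal T)\ge0$, so $E_{\mathcal T}-\beta\operatorname{osc}^2(\mathcal T)$ is a guaranteed lower bound for $E$.

## 4. Residual Based Estimator and Instance Optimality

The refinement indicators are

$$\eta_T^2:=h_T^{-1}\|[\nabla y_h]\|_{\partial T}^2+h_T^{-2}\|d(\nabla y_h)\|_T^2+h_T^4\|y_h-y_d\|_T^2+\operatorname{osc}_T^2,$$

and $\eta^2:=\sum_T\eta_T^2$.

**Algorithm.** Fix $\vartheta\in(0,1]$. For $\ell=0,1,\dots$:

1. Solve $(P_h)$ on $\mathcal T_\ell$.
2. Compute the indicators and $\epsilon_\ell:=\max_T\eta_T$.
3. Mark $\mathcal M_\ell:=\{T\in\mathcal T_\ell:\eta_T\ge\vartheta\epsilon_\ell\}$.
4. Let $\mathcal T_{\ell+1}$ be the coarsest conforming refinement in which each marked simplex has undergone $b$ rounds of bisection.

We write $\delta_\ell:=\delta(\mathcal T_\ell)$. Our main result is the following.

**Theorem 4.1.** *Let the standing assumptions and (3.4) hold. There is a constant $C$, depending only on $\Omega,\mathcal T_0,\alpha,\gamma,\vartheta$, such that for every $\ell$ and every $\mathcal T'\in\mathbb T$*

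$$N(\mathcal T_\ell)>C\,N(\mathcal T')\quad\Longrightarrow\quad\delta(\mathcal T_\ell)\le C\,\delta(\mathcal T').$$

*Moreover, $\delta_\ell$ decreases to zero.*

The second theorem explains what $\delta$ measures. For any descendant $T$ of $\mathcal T_0$ let

$$e_T^2:=\min_{H\in\mathbb R^{n\times n}}\|D^2y-H\|_T^2+h_T^4\|y-y_d\|_T^2+\operatorname{osc}_T^2.$$

This number does not depend on the mesh containing $T$. The sum of $e_S^2$ over non-overlapping descendants $S$ of $T$ is at most $e_T^2$.

**Theorem 4.2.** *Under the same assumptions, every $\mathcal T\in\mathbb T$ satisfies*

$$\|u-u_h\|^2+\|y-y_h\|_W^2+|E-E_{\mathcal T}|+\eta^2\lesssim\delta(\mathcal T),\tag{4.1}$$

$$\delta(\mathcal T)\simeq\sum_{T\in\mathcal T}e_T^2+\inf_{0\le\lambda\in L^2(\Omega)}\big\{g(\lambda)+\|h\lambda\|^2\big\}.\tag{4.2}$$

*If $\psi\ge\underline\psi>0$ and $\kappa:=\Lambda/\underline\psi$, then*

$$\delta(\mathcal T)\lesssim U(\mathcal T):=\eta^2+\kappa\max_{T\in\mathcal T}h_T^{1-n/2}\eta_T.\tag{4.3}$$

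Thus $\delta$ is equivalent to a best approximation error for the primal and dual problems, and $U$ is computable. The proofs rest on four lemmas. The first shows that refinement reduces $\delta$ by at least a multiple of the marked squared indicators.

**Lemma 4.1.** *Let $\mathcal T_*$ refine $\mathcal T$, and let each simplex of $\mathcal M\subset\mathcal T$ have undergone at least $b$ rounds of bisection. Then*

$$\delta(\mathcal T)-\delta(\mathcal T_*)\gtrsim\sum_{T\in\mathcal M}\eta_T^2.\tag{4.4}$$

*Furthermore, (4.1) holds, and*

$$\sum_{T\in\mathcal T}e_T^2\le C_2\,\delta(\mathcal T)\qquad\text{with }C_2\lesssim1.\tag{4.5}$$

*Proof.* Let $v$ be the discrete solution on $\mathcal T_*$ and $w=v-Iv$. Add (3.8), (3.9), and (3.7) for $Iv$. Using (3.10) and the triangle inequality, we obtain

$$
\begin{aligned}
\delta(\mathcal T)-\delta(\mathcal T_*)\gtrsim{}&\|D^2w\|^2+\|Iv-y_h\|_W^2\\
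&+\sum_{T\in\mathcal R}\big(h_T^{-2}\|d(\nabla y_h)\|_T^2+h_T^4\|y_h-y_d\|_T^2+\operatorname{osc}_T^2\big).
\end{aligned}\tag{4.6}
$$

It remains to bound the jumps. Let $F$ be a face of $T\in\mathcal M$, and let $\omega_F$ be the union of the adjacent simplices. By (3.1),

$$h_T^{-1/2}\|[\nabla(y_h-Iv)]\|_F\lesssim\|D^2(y_h-Iv)\|_{\omega_F}.$$

The $b$ rounds of bisection split $F$ into subfaces. For each edge of $F$, one of these bisections splits a part of $F$ into two halves whose barycenters differ by a nonzero vector parallel to that edge. An affine function on $F$ is therefore determined, and by (B1) bounded, by its means over the subfaces. By (3.1) on $\mathcal T_*$, the means of $[\nabla Iv]$ equal those of $-[\nabla w]$. Lemma 3.1 now gives

$$h_T^{-1/2}\|[\nabla Iv]\|_F\lesssim h_T^{-1/2}\|[\nabla w]\|_F\lesssim\|D^2w\|_{\omega_F}.$$

This proves (4.4).

The same argument applies to $v=y$, with $\delta(\mathcal T_*)$ replaced by $0$ and $\mathcal M=\mathcal T$, since then $[\nabla Iy]=-[\nabla w]$. It yields $\|y-y_h\|_W^2+\eta^2\lesssim\delta(\mathcal T)$. The remaining terms in (4.1) and (4.5) are bounded by $u-u_h=-\Delta(y-y_h)$, the definition of $\delta$ and the triangle inequality. □

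Next we construct a conforming function near $y_h$ and bound its violation of the constraint pointwise. Let $\bar\eta_T^2$ be the sum of $\eta_S^2$ over all $S\in\mathcal T$ that meet $T$.

**Lemma 4.2.** *There is $z\in W$ with $Iz=y_h$ such that, for $T\in\mathcal T$ and $j=0,1,2$,*

$$\|D^j(z-y_h)\|_{L^\infty(T)}\lesssim h_T^{2-j-n/2}\bar\eta_T,\qquad\|d(\nabla z)\|_{L^\infty(T)}\lesssim h_T^{1-n/2}\bar\eta_T.\tag{4.7}$$

*Proof.* **Step 1: normal jumps.** Let $F$ be a face of $T$ with unit normal $\nu$. Let $\phi_F\in V_{\mathcal T}$ be the basis function for the normal derivative on $F$. On each adjacent simplex $S$ we have $\int_SD^2\phi_F=\pm|F|\,\nu\otimes\nu$, with opposite signs on the two sides. Also $|\phi_F|\lesssim h_T$ and $|\nabla\phi_F|\lesssim1$. Testing (3.5) with $\phi_F$ gives

$$h_T^{n/2}\big|[\partial_{\nu\nu}y_h+\Pi f]\big|\lesssim h_T^2\|y_h-y_d\|_{\omega_F}+h_T\|\lambda_h\|_{\omega_F}.$$

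The trace inequality bounds $h_T^{n/2}|[\Pi f]|$ by the oscillation on $\omega_F$. Therefore

$$h_T^n\big|[\partial_{\nu\nu}y_h]\big|^2\lesssim\sum_{S\subset\omega_F}\eta_S^2\tag{4.8}$$

on interior and boundary faces alike.

**Step 2: local polynomials.** Group the simplices at a vertex $a$ into classes connected through interior faces containing $a$. We call each class a *star* $\omega$ with center $a$. Without cracks there is one star per vertex. Let $h_\omega$ be its size and $\eta_\omega^2:=\sum_{S\subset\omega}\eta_S^2$. By (B1) there are finitely many stars up to similarity.

Consider the piecewise quadratics $v$ on $\omega$ whose means over ridges through $a$ are single-valued, and zero on ridges in $\Gamma$. Suppose that $[\nabla v]$ and $[\partial_{\nu\nu}v]$ vanish on all faces through $a$. Then $v$ is a single polynomial, and $v=\partial_{\nu\nu}v=0$ on the boundary faces through $a$. By finite dimensionality, scaling and (4.8), there is a quadratic $q_\omega$ with these boundary conditions and

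$$\|D^j(y_h-q_\omega)\|_{L^\infty(\omega)}\lesssim h_\omega^{2-j-n/2}\eta_\omega,\qquad j=0,1,2.\tag{4.9}$$

Let $\psi_h$ be the piecewise affine nodal interpolant of $\psi$. Then $\|\psi-\psi_h\|_{L^\infty(S)}\lesssim h_S^{1-n/2}\operatorname{osc}_S$. We apply the same reasoning to $\psi_h$, whose normal jumps are controlled by the oscillation. This gives an affine $p_\omega$ with $\partial_\nu p_\omega=0$ on the boundary faces through $a$, and

$$\|\psi-p_\omega\|_{L^\infty(\omega)}\lesssim h_\omega^{1-n/2}\eta_\omega.\tag{4.10}$$

**Step 3: the violation.** The function $\chi:=|\nabla q_\omega|-p_\omega$ is convex on $\mathbb R^n$. By (4.9), (4.10) and the definition of the indicators, $\|\chi_+\|_\omega\lesssim h_\omega\eta_\omega$. We claim that

$$\chi(a)\lesssim h_\omega^{1-n/2}\eta_\omega.\tag{4.11}$$

There are three cases.

- No boundary face of $\omega$ contains $a$. Then $\omega$ contains a ball about $a$ of radius $\simeq h_\omega$. By Jensen's inequality, $\chi(a)$ is at most the mean of $\chi$ over this ball, which gives (4.11).
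- The boundary faces through $a$ lie in one hyperplane. Then $\omega$ contains a half ball. With respect to the hyperplane, $q_\omega$ is odd and $p_\omega$ is even, so $\chi$ is even. Its means over the half ball and the full ball agree, and Jensen's inequality applies again.
- Two such faces lie in different hyperplanes. Then $\nabla q_\omega(a)=0$, and (4.11) follows from $\psi\ge0$ and (4.10).

On $T$, the convex function $|\nabla y_h|-\psi_h$ attains its maximum at a vertex. Hence (4.9)–(4.11) imply

$$\|d(\nabla y_h)\|_{L^\infty(T)}\lesssim h_T^{1-n/2}\bar\eta_T.\tag{4.12}$$

**Step 4: gluing.** For each star choose a smooth cut-off $\zeta_\omega$ with values in $[0,1]$ and $|D^j\zeta_\omega|\lesssim h_\omega^{-j}$. We require that on $\omega$ it equals $1$ where the hat function of $a$ is at least $1/4$, and $0$ where that function is at most $1/5$. Restrict $\zeta_\omega$ to $\omega$ and extend it by zero. Then $\sum_\omega\zeta_\omega\ge1$. The function

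$$z_0:=\sum_\omega\zeta_\omega q_\omega\Big/\sum_\omega\zeta_\omega$$

is piecewise smooth, $C^1$ across interior faces and zero on boundary faces. Thus $z_0\in W$, and by (4.9) it satisfies the first estimate in (4.7).

To match the degrees of freedom of $y_h$, we make two corrections. First, for each ridge not in $\Gamma$, we add a multiple of a smooth bump about its barycenter. The support has radius $\simeq h$ and meets neither $\Gamma$ nor another ridge. Second, for each face, we add a multiple of a bump about its barycenter times the signed distance to the face. This support meets no other face, and for a boundary face we restrict it to the adjacent simplex.

The coefficients are degrees of freedom of the current difference from $y_h$, so the first estimate in (4.7) persists. The resulting $z\in W$ satisfies $Iz=y_h$. The second estimate follows from the first and (4.12). □

The following estimate takes the place of discrete reliability. It holds for every dual trial function.

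**Lemma 4.3.** *For all $\mathcal T\in\mathbb T$ and $0\le\lambda\in L^2(\Omega)$,*

$$\delta(\mathcal T)\lesssim g(\lambda)+\sum_{T\in\mathcal T}\min\{e_T,\bar\eta_T\}^2+\sum_{T\in\mathcal T}h_T^{1-n/2}\bar\eta_T\int_T\lambda.\tag{4.13}$$

*Moreover, $\delta$ tends to zero under uniform refinement.*

*Proof.* Write $\delta=\delta(\mathcal T)$ and let $t\in(0,1]$. Insert $v=y+t(z-y)$ into (2.1). Since $d(\nabla v)\le t\,d(\nabla z)$, we get

$$0\le t^{-1}g(\lambda)+\mathcal E'(y)(z-y)+\tfrac t2\|z-y\|_W^2+(\lambda,d(\nabla z)).\tag{4.14}$$

By (4.1) and (4.7), $\|z-y\|_W^2\lesssim\delta$. We split $z-y=(z-y_h)+(y_h-y)$, extending $\mathcal E$ to piecewise smooth functions.

By (3.2), $D^2(z-y_h)$ has mean zero on each $T$. Thus (3.3) and (4.7) give

$$\mathcal E'(y)(z-y_h)\lesssim\sum_Te_T\bar\eta_T.$$

For the second part put $p=y-y_d$ and $q=y_h-y_d$. Since $0\le\alpha^{-1}-\rho\lesssim h^4$,

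$$
\begin{aligned}
E+\mathcal E'(y)(y_h-y)&=\mathcal E(y_h)-\tfrac12\|y-y_h\|_W^2\\
&\le Q_{\mathcal T}(y_h)+\tfrac12\int_\Omega(\alpha^{-1}-\rho)\big(q^2-(p-q)^2\big)\\
&\le E_{\mathcal T}+\int_\Omega(\alpha^{-1}-\rho)|pq|\ \le\ E_{\mathcal T}+C\sum_Te_T\eta_T.
\end{aligned}
$$

We also have $\operatorname{osc}_T^2\le e_T\eta_T$. Hence (4.14) yields

$$\delta\le t^{-1}g(\lambda)+Ct\delta+C\sum_Te_T\bar\eta_T+(\lambda,d(\nabla z)).$$

By (4.1) and (4.5),

$$\sum_Te_T\bar\eta_T\lesssim\delta^{1/2}\Big(\sum_T\min\{e_T,\bar\eta_T\}^2\Big)^{1/2}.$$

Fixing $t$ small, absorbing $\delta$ and using (4.7), we obtain (4.13).

Under uniform refinement $\delta$ is bounded, by (4.4). By (4.1) and (4.7), the functions $z$ are then bounded in $W$, while $\|z-y_h\|\to0$ and $\|d(\nabla z)\|\to0$. Any subsequence has a further subsequence with $z\rightharpoonup\bar z\in K$. Along it, $y_h\rightharpoonup\bar z$ and $D^2y_h=\Pi D^2z\rightharpoonup D^2\bar z$ in $L^2$. Since $\rho\to1/\alpha$ uniformly, $\liminf E_{\mathcal T}\ge\mathcal E(\bar z)\ge E$. As $\operatorname{osc}\to0$, we conclude that $\delta\to0$. □

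*Proof of Theorem 4.2.* Estimate (4.1) is part of Lemma 4.1. The last sum in (4.13) is $\lesssim\eta\,\|h\lambda\|\lesssim\delta(\mathcal T)^{1/2}\|h\lambda\|$, which gives the upper bound in (4.2). The lower bound follows with $\lambda=\lambda_h$ from (4.5), Lemma 3.3 and $\|h\lambda_h\|\le\gamma\eta$.

Finally, let $\lambda$ in (4.13) run through the discrete multipliers of the uniform refinements. By Lemmas 3.3 and 4.3, $g(\lambda)\to0$ and $\int_\Omega\lambda\le\kappa$. Hence

$$\delta(\mathcal T)\lesssim\sum_T\min\{e_T,\bar\eta_T\}^2+\kappa\max_Th_T^{1-n/2}\eta_T,\tag{4.15}$$

which implies (4.3). □

It remains to count the marked simplices. By (4.4) and the marking rule,

$$\#\mathcal M_\ell\,\epsilon_\ell^2\lesssim\delta_\ell-\delta_{\ell+1}.\tag{4.16}$$

**Lemma 4.4.** *Let $\mathcal N$ be a set of at most $N$ simplices, $\sigma\ge0$ and $1\le C_1\lesssim1$. Suppose that for all $\ell$*

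$$\delta_\ell\le C_1\Big(\sigma+\epsilon_\ell\sqrt{N\sigma}+\sum_{T\in\mathcal T_\ell\cap\mathcal N}\min\{e_T,\epsilon_\ell\}^2\Big).\tag{4.17}$$

*Then the steps with $\delta_\ell>3C_1\sigma$ mark $\lesssim N$ simplices in total.*

*Proof.* It suffices to treat such steps with $\ell\le L$, for arbitrary finite $L$. Each of them satisfies at least one of

$$\text{(a)}\ \ \delta_\ell\le3C_1\epsilon_\ell\sqrt{N\sigma},\qquad\qquad\text{(b)}\ \ \delta_\ell\le3C_1\sum_{T\in\mathcal T_\ell\cap\mathcal N}\min\{e_T,\epsilon_\ell\}^2.$$

Steps of type (a) occur only if $\sigma>0$. For them, (4.16) gives

$$\sum_{\text{(a)}}\#\mathcal M_\ell\lesssim N\sigma\sum_{\text{(a)}}\frac{\delta_\ell-\delta_{\ell+1}}{\delta_\ell^2}\le N\sigma\int_0^\infty\frac{ds}{\max\{s,\sigma\}^2}=2N.$$

For $j\in\mathbb Z$, let $\mathcal L_j$ be the set of steps of type (b) with $2^{-j-1}<\delta_\ell\le2^{-j}$. In each nonempty $\mathcal L_j$ choose $\ell_j$ with minimal $\epsilon_{\ell_j}$. These indices increase with $j$, and (4.16) gives

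$$\sum_{\ell\in\mathcal L_j}\#\mathcal M_\ell\lesssim2^{-j}\epsilon_{\ell_j}^{-2}.\tag{4.18}$$

Let $m\ge1$ be the least integer with $2^m\ge12C_1C_2$. Let $\mathcal D_j$ consist of those $T\in\mathcal T_{\ell_j}\cap\mathcal N$ that belong to no $\mathcal T_{\ell_i}$ with $i\ge j+m$.

A simplex that has left the mesh never returns. Hence the other members of $\mathcal T_{\ell_j}\cap\mathcal N$, if any, all belong to the first mesh $\mathcal T_{\ell_i}$ with $i\ge j+m$. By (4.5), their $e_T^2$ sum to at most $C_22^{-j-m}$. Now (b) yields

$$2^{-j-1}\le3C_1\,\#\mathcal D_j\,\epsilon_{\ell_j}^2+2^{-j-2}.$$

The right-hand side of (4.18) is therefore at most $12C_1\#\mathcal D_j$. If $T\in\mathcal D_j\cap\mathcal D_i$ with $i>j$, then $i<j+m$. Thus $\sum_j\#\mathcal D_j\le mN$. □

*Proof of Theorem 4.1.* Put $\mathcal N:=\mathcal N(\mathcal T')$, $N:=N(\mathcal T')$ and $\sigma:=\delta(\mathcal T')$. Let $h'$ and $\lambda'$ be the mesh size function and the discrete multiplier of $\mathcal T'$. By Lemma 3.3 and (4.1),

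$$g(\lambda')\le\sigma,\qquad\|h'\lambda'\|^2\lesssim\sigma.$$

We apply (4.13) on $\mathcal T_\ell$ with $\lambda=\lambda'$, and split both sums according to membership in $\mathcal N$.

Every $T\in\mathcal T_\ell\setminus\mathcal N$ is contained in a simplex of $\mathcal T'$. By (4.5) on $\mathcal T'$ and (4.1) on $\mathcal T_\ell$,

$$\sum_{T\in\mathcal T_\ell\setminus\mathcal N}e_T^2\lesssim\sigma,\qquad\sum_{T\in\mathcal T_\ell\setminus\mathcal N}h_T^{1-n/2}\bar\eta_T\int_T\lambda'\le\sum_T\bar\eta_T\|h'\lambda'\|_T\lesssim\sqrt{\delta_\ell\,\sigma}.$$

Every $T\in\mathcal T_\ell\cap\mathcal N$ is a union of simplices $S\in\mathcal T'\setminus\mathcal T_0$, and there are at most $2N$ such $S$ altogether. Since $n\ge2$, we have $h_T^{1-n/2}\le h_S^{1-n/2}$. With $\bar\eta_T\lesssim\epsilon_\ell$ we find

$$\sum_{T\in\mathcal T_\ell\cap\mathcal N}h_T^{1-n/2}\bar\eta_T\int_T\lambda'\lesssim\epsilon_\ell\sum_{S\in\mathcal T'\setminus\mathcal T_0}h_S\|\lambda'\|_S\lesssim\epsilon_\ell\sqrt{N\sigma}.$$

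Absorbing $\sqrt{\delta_\ell\sigma}$ by Young's inequality, we arrive at (4.17).

If $\delta_\ell>3C_1\sigma$, then by monotonicity the same holds at all earlier steps. Lemma 4.4 and (B2), applied to each round of bisection, then give $N(\mathcal T_\ell)\lesssim N$. This is the asserted implication. Finally, $N(\mathcal T_\ell)\to\infty$ and $\inf_{\mathbb T}\delta=0$, so $\delta_\ell\to0$. □

## 5. Convergence Rates in Two Dimensions

From now on $n=2$. Here the dual term in (4.2) can be eliminated. Let

$$\sigma_N:=\min\big\{\|D^2y-\Pi_{\mathcal T}D^2y\|^2:\ \mathcal T\in\mathbb T,\ N(\mathcal T)\le N\big\}.$$

No piecewise quadratic function on such a mesh has a squared Hessian error below $\sigma_N$.

**Theorem 5.1.** *Let $n=2$, let the standing assumptions and (3.4) hold, and let $\psi\ge\underline\psi>0$. Put $C_d:=\kappa^2+\Lambda+\operatorname{osc}^2(\mathcal T_0)$. There is $C\lesssim1$ such that $N\ge1$ and $N(\mathcal T_\ell)>CN$ imply*

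$$\delta_\ell\lesssim\min_{k\le\ell}U(\mathcal T_k)\lesssim\sigma_N+\frac{C_d}{N}.$$

In particular, a stopping test based on the computable bound $U$ obeys the same complexity estimate as the error.

*Proof.* The first inequality follows from (4.3) and monotonicity. Let $\mathcal T'$ realize $\sigma_N$. Let $\mathcal N$ consist of

- the triangles of $\mathcal N(\mathcal T')$,
- all descendants $T$ of $\mathcal T_0$ with $h_T^2>1/N$, and
- all descendants with $h_T>1/N$ that meet an edge of $\mathcal T_0$.

Here $\mathcal T_0$ is included among its descendants. Then $\#\mathcal N\lesssim N$. Comparing $(y,u)$ with the feasible pair $(0,-f)$ shows $\|y-y_d\|^2\lesssim\Lambda$. Hence

$$\sum_{T\in\mathcal T_k\setminus\mathcal N}e_T^2\lesssim\sigma:=\sigma_N+C_d/N\qquad\text{for all }k.$$

Since $\kappa\le\sqrt{N\sigma}$, estimate (4.15) gives (4.17), with $N$ replaced by a fixed multiple. So the steps with $\delta_k>3C_1\sigma$ mark $\lesssim N$ triangles.

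Consider next the steps with $\delta_k\le3C_1\sigma$ and $\kappa\epsilon_k>\sigma$. They satisfy $\epsilon_k^2>\sigma/N$, so by (4.16) they also mark $\lesssim N$ triangles.

If $N(\mathcal T_\ell)>CN$ with $C$ large, then by (B2) some step $k<\ell$ is of neither kind. For this step, (4.1) gives $U(\mathcal T_k)\lesssim\delta_k+\kappa\epsilon_k\lesssim\sigma$. □

For the rest of the section, $C$ and $c$ may depend on the data.

**Theorem 5.2.** *Let $n=2$ and let the standing assumptions and (3.4) hold. Let $\psi>0$ be constant and $f\in H_0^1(\Omega)$. Then the adaptive iterates $(y_\ell,u_\ell)$ satisfy*

$$\|u-u_\ell\|+\|y-y_\ell\|_W+|E-E_{\mathcal T_\ell}|^{1/2}\le C(\#\mathcal T_\ell)^{-1/2}.$$

*If $y\ne0$, then $\|D^2(y-v)\|\ge c\,(\#\mathcal T)^{-1/2}$ for every $\mathcal T\in\mathbb T$ and every piecewise quadratic $v$ on $\mathcal T$.*

The proof needs regularity up to corners and crack tips. We combine hole filling [22] with a third order estimate in the spirit of [9].

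**Lemma 5.1.** *Under the assumptions of Theorem 5.2, $y\in W^{3,p}(\Omega)$ for some $p\in(1,2)$.*

*Proof.* Let $y_k$ minimize $\mathcal E(v)+\frac k2\|d(\nabla v)\|^2$ over $W$. The minimal values are at most $E$. By weak lower semicontinuity, $y_k\rightharpoonup y$ and $\mathcal E(y_k)\to E$. Hence $y_k\to y$ in $W$ and uniformly. Put

$$\boldsymbol\mu_k:=k\,d(\nabla y_k)\frac{\nabla y_k}{|\nabla y_k|},\qquad m_k:=\boldsymbol\mu_k\cdot\nabla y_k\ge\psi|\boldsymbol\mu_k|,\qquad G_k:=\frac{y_d-y_k}\alpha.$$

Then

$$(D^2y_k,D^2v)+(f,\Delta v)+(\boldsymbol\mu_k,\nabla v)=(G_k,v)\qquad\text{for all }v\in W.\tag{5.1}$$

The choice $v=y_k$ shows $\int_\Omega m_k\le\Lambda$.

**Step 1: decay at corners.** Near a vertex of $\mathcal T_0$ on $\Gamma$, the domain consists of finitely many sectors. Fix one of them, with opening $\theta\in(0,2\pi]$ and one side on the positive $x_1$-axis. Let $S_r$ be its part within distance $r$ of the vertex, and $A_r:=S_{2r}\setminus S_r$.

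Along a subsequence, $M(r):=\lim_k\int_{S_r}m_k$ exists for all small dyadic $r$. Put

$$X(r):=\|D^2y\|_{S_r},\qquad X_A:=\|D^2y\|_{A_r},\qquad M_A:=M(2r)-M(r).$$

If $\theta\in\{\pi,2\pi\}$, let $l(x)$ be $x_2$ times the mean of $\partial_2y$ over $A_r$. Otherwise let $l=0$. In both cases $l$ vanishes on the two sides, and $|\nabla l|\le\psi$. The affine functions vanishing on both sides are the multiples of $x_2$ in the first case and zero in the second. Compactness and scaling therefore give

$$\|y-l\|_{L^\infty(A_r)}+\|\nabla(y-l)\|_{A_r}\le CrX_A.$$

Let $\zeta$ be a radial cut-off, equal to $1$ on $S_r$ and $0$ outside $S_{2r}$. Since $|\nabla y|\le\psi$, we have $|y|\le Cr$ on $S_{2r}$. So the Hessians of $\zeta y$ and $\zeta(y-l)$ are bounded in $L^2$, uniformly in $r$. Also $\|f\|_{S_{2r}}\le Cr^{1/2}$, as $f\in L^4(\Omega)$.

Test (5.1) with $\zeta(y_k-l)$, use $\boldsymbol\mu_k\cdot\nabla(y_k-l)\ge0$, and let $k\to\infty$. This gives

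$$X(r)^2\le C\big(X_A^2+X_AM_A+r^{1/2}\big).$$

Testing with $\zeta y_k$ gives

$$M(r)\le C\big(X(2r)+M_A+r^{1/2}\big).$$

For $\Phi:=X^2+M^2$ we have $X_A^2+M_A^2\le\Phi(2r)-\Phi(r)$. The two estimates thus imply $\Phi(r)\le C(\Phi(2r)-\Phi(r)+r^{1/2})$, whence

$$\Phi(r)\le\frac C{C+1}\Phi(2r)+r^{1/2}.$$

Iteration yields $\tau\in(0,1)$ with

$$X(r)^2+M(r)\le Cr^{2\tau}.\tag{5.2}$$

**Step 2: third derivatives.** Let $B_{2s}$ be a disk that either lies in $\Omega$, or is centered on a boundary edge and has one half in $\Omega$. In the second case we extend $y_k$, $f$ and $G_k$ oddly from that half. Then $y_k\in H^2(B_{2s})$ and $f\in H^1(B_{2s})$. Equation (5.1) holds for all $v\in C_c^\infty(B_{2s})$, because the odd part of $v$ is admissible and the even part contributes zero.

We drop the index $k$. Since $\boldsymbol\mu$ is a Lipschitz function of $\nabla y$,

$$\Delta(\Delta y+f)=\operatorname{div}\boldsymbol\mu+G\in L^2(B_{2s}).$$

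Hence $y\in H^3_{\rm loc}(B_{2s})$. Let $\zeta$ be a cut-off supported in $B_{2s}$ and equal to $1$ on $B_{3s/2}$. Testing with $-\zeta^2\Delta y$ and integrating by parts, we obtain

$$
\begin{aligned}
&\int\nabla(\Delta y+f)\cdot\nabla(\zeta^2\Delta y)+\int\zeta^2D\boldsymbol\mu:D^2y\\
&\qquad+\int\boldsymbol\mu\cdot\big(D^2y\,\nabla\zeta^2-\Delta y\,\nabla\zeta^2\big)=-\int G\zeta^2\Delta y.
\end{aligned}
$$

Where $\boldsymbol\mu\ne0$, the derivative of $\mathbf q\mapsto k\,d(\mathbf q)\mathbf q/|\mathbf q|$ at $\nabla y$ is symmetric, with eigenvalues $k$ and $|\boldsymbol\mu|/|\nabla y|\le k$. There we have

$$D\boldsymbol\mu:D^2y\ge\frac{|\boldsymbol\mu|}{|\nabla y|}\,|D^2y|^2,$$

and elsewhere $D\boldsymbol\mu=0$ a.e. By Young's inequality, the second and third integrals together are at least $-C\int|\nabla\zeta|^2m$. This bounds $\nabla\Delta y$ on $B_{3s/2}$. Restoring the index and using the interior estimate for the Laplacian, we find

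$$s^2\|D^3y_k\|_{B_s}^2\le C\int_{B_{2s}}\big(|D^2y_k|^2+m_k\big)+Cs^2,\tag{5.3}$$

with $C$ independent of $k$.

**Step 3: summation.** By (5.3), $y$ is $H^3$ away from the boundary vertices of $\mathcal T_0$. Near such a vertex, cover $A_r$ by a bounded number of disks and half disks with radii comparable to $r$, whose doubles lie in $S_{4r}$. Then (5.2) and (5.3) give $\|D^3y\|_{A_r}\le Cr^{\tau-1}$. By Hölder's inequality,

$$\|D^3y\|_{L^p(A_r)}\le Cr^{\tau-2+2/p}.$$

This is summable over dyadic $r$ if $p>1$ is close to $1$. □

*Proof of Theorem 5.2.* For the upper bound we argue as in [2]. The Sobolev–Poincaré inequality gives

$$\|D^2y-\Pi D^2y\|_T\le Ch_T^{2-2/p}\|D^3y\|_{L^p(T)}.$$

Given $t\in(0,1)$, keep bisecting, with conforming closure, all triangles for which the right-hand side exceeds $t$. Among the descendants of size $\simeq h$ there are at most $C\min\{h^{-2},t^{-p}h^{2p-2}\}$ such triangles. Summing over dyadic $h$ gives at most $C/t$.

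By (B2), the final mesh has at most $C/t$ triangles. Its squared error is therefore at most $Ct$. Thus $\sigma_N\le C/N$, and the upper bound follows from Theorem 5.1 and (4.1).

Now let $y\ne0$. A nonzero quadratic polynomial cannot vanish on three distinct lines, so $D^3y\not\equiv0$. Let $\xi\ne0$ be the value of $D^3y$ at a Lebesgue point. The embedding $W^{1,1}\subset L^2$ gives, for every descendant $T$ of $\mathcal T_0$,

$$\min_H\|D^2y-H\|_T\ge c\,|\xi|\,|T|-C\|D^3y-\xi\|_{L^1(T)}.$$

Fix a descendant $S$ that contains the Lebesgue point and is so small that $C\|D^3y-\xi\|_{L^1(S)}\le\frac c2|\xi|\,|S|$. Any $\mathcal T\in\mathbb T$ partitions $S$ into at most $\#\mathcal T$ descendants, and $D^2v$ is constant on each of them. Summing over these and applying the Cauchy–Schwarz inequality, we conclude that

$$(\#\mathcal T)^{1/2}\,\|D^2(y-v)\|\ge\tfrac c2|\xi|\,|S|>0.\qquad\square$$
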